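\documentclass[12pt, a4paper]{article}

\usepackage{amsmath, amsthm, amsfonts}
\usepackage[round]{natbib}

\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{mythm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{myrem}[mythm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the convergence rate of the tilted kernel estimator of density derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of \cite{source} that a suitably \textit{tilted} kernel estimator recovers the $s$-th derivative of an $r$ times differentiable density $f$ with error $O_p\left(n^{-(r-s)/(2r+1)}\right)$. We give a self-contained proof in which a telescoping sum and the mean value theorem replace the recursive cancellation of bias terms, and no normalising factor appears. The proof covers every $r \geq 1$ and every positive density with locally bounded $r$-th derivative.
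\end{abstract}

\section{Tilted kernel estimators of derivatives}

\subsection{Setting and assumptions}

Let $X_1, \ldots, X_n$ be independent observations from a density $f$, and fix an integer $r \geq 1$. Throughout, the kernel $K$ integrates to one, vanishes outside an interval $[-a,a]$ and has a bounded $r$-th derivative. These properties are also used in \cite{source}. The symmetry of $K$ assumed there will not be needed.

Write $K_h(x) = h^{-1} K(x/h)$. The \textit{tilted} kernel estimator of \cite{Doosti_Hall} and its derivatives are
\begin{equation} \label{estimator}
\hat{f}^{(s)}_n(x) = \sum_{i=1}^{n} p_{i,n} K_h^{(s)}(x - X_i), \qquad 0 \leq s \leq r,
\end{equation}
where $p_{i,n} \geq 0$ and $\sum_{i=1}^n p_{i,n} = 1$. As in \cite{source}, the vectors $(p_{1,n}, \ldots, p_{n,n})$ are called the \textit{associated probability measures}. The question is whether some choice of them, the same for all $x$ and $s$, gives a fast rate. This is an existence question: both there and here, the measures depend on $f$ as well as on the sample.

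\subsection{Choice of the associated probability measures}

Suppose that $f > 0$. Weighting each $X_i$ by $n^{-1} q(X_i)/f(X_i)$ produces an estimator with mean $K_h * q$, so we want a function $q$ for which $K_h * q$ is close to $f$. In \cite{source}, it is built from correction terms supplied by a recursion in the preprint version of \cite{Doosti_Hall}, from which the bias formula is also taken. The weights are then divided by their sum.

We use instead the operator $Dg = g - K_h * g$, and put
\begin{equation} \label{q}
q = f + Df + \cdots + D^{r-1} f, \qquad w = |q|/f.
\end{equation}
Since $K_h * q = q - Dq$, the sum telescopes:
\begin{equation} \label{telescope}
K_h * q = f - D^r f.
\end{equation}

To obtain a probability measure, we hand out one unit of mass from the origin outwards. Let $X_{(1)}, \ldots, X_{(n)}$ be the observations in order of increasing \emph{absolute value}, with ties broken by index, and give $X_{(i)}$ the weight
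\begin{equation} \label{measures}
p_{(i),n} = \min \Big\{ \frac{w(X_{(i)})}{n},\ 1 - \sum_{k<i} p_{(k),n} \Big\} \quad (i < n), \qquad p_{(n),n} = 1 - \sum_{k<n} p_{(k),n}.
\end{equation}
Thus each observation receives $w(X_i)/n$ while the mass lasts, and the outermost one receives whatever is left. The weights are nonnegative, sum to one, and do not depend on $x$ or $s$.

The series in (\ref{q}) is classical. It is the deconvolution iteration of \cite{vanCittert}, known in statistics as iterated twicing or boosting \citep{Tukey, Stuetzle_Mittal, DiMarzio_Taylor}. The closest use we know of is by \cite{Chang_Braun}, who apply powers of the same operator to reduce the bias of derivative estimates in regression. Bias reduction by weighting the observations was studied earlier by \cite{Hall_Turlach}. Our contribution is to use the series for the tilt and to combine it with the rule (\ref{measures}).

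\subsection{Speed of convergence}

Theorem 2.1 of \cite{source}, motivated by the wavelet rates of \cite{Hall_Patil}, assumes that $r$ is even and that $f^{(j)}$ and $f^{(j)}/f$ exist and are bounded on $\reals$ for $j = 2, 4, \ldots, r$. It asserts that there are bandwidths and associated measures for which
\begin{equation} \label{rate}
\hat{f}^{(s)}_n(x) - f^{(s)}(x) = O_p \left( n^{-\frac{r-s}{2r+1}} \right) \quad \text{for every } x \in \reals \text{ and } 0 \leq s \leq r.
\end{equation}

The existence of $f''/f$ on $\reals$ requires $f > 0$, so Theorem \ref{speed} below contains that result.\footnote{Nothing changes if the hypothesis is read as $|f''| \leq Cf$. At a zero of $f \geq 0$ we would also have $f' = 0$, and Gronwall's inequality would force $f \equiv 0$.} We keep from the earlier proof the comparison with an average of independent terms and the usual variance bound. We need no Taylor expansion, no cancellation of kernel moments and no control of the tails of $f$.

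\section{Technical results}

\begin{mythm} \label{speed}
Let $r \geq 1$, and let $f$ be a positive, $r$ times differentiable density on $\reals$ with $f^{(r)}$ bounded on bounded intervals. Then (\ref{rate}) holds for the bandwidth $h = n^{-1/(2r+1)}$ and the associated measures (\ref{measures}).
\end{mythm}

\begin{proof}
Fix $x$ and $s$, and let
\begin{equation*}
Z_n = \frac{1}{n} \sum_{i=1}^{n} w(X_i) K_h^{(s)}(x - X_i).
\end{equation*}
By Markov's inequality it is enough to prove that
\begin{align}
P \left( \hat{f}^{(s)}_n(x) = Z_n \right) &\to 1, \label{equal} \\
E \left( Z_n - f^{(s)}(x) \right)^2 &= O \left( h^{2(r-s)} \right). \label{mse}
\end{align}
Put $R = |x| + a$. As $h \leq 1$, we have $K_h^{(s)}(x-y) = 0$ for $|y| > R$, so only the observations in $[-R,R]$ contribute to $Z_n$ and to $\hat{f}^{(s)}_n(x)$.

We begin by bounding the powers of $D$. Write $\|g\|_t = \sup_{|y| \leq t} |g(y)|$. Since $\int K = 1$,
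\begin{equation*}
Dg(y) = \int K(u) \left\{ g(y) - g(y - hu) \right\} du
\end{equation*}
for locally bounded measurable $g$. Hence, with $C = \max(2,a) \int |K|$,
\begin{equation*}
\|Dg\|_t \leq C \|g\|_{t+a}, \qquad \|Dg\|_t \leq C h \|g'\|_{t+a}, \qquad (Dg)' = D(g').
\end{equation*}
The last two statements hold whenever $g$ has a locally bounded derivative, by the mean value theorem and dominated convergence. Using the second bound $r-s$ times and then the first $s$ times gives
\begin{equation} \label{bias}
\|D^r f^{(s)}\|_R \leq C^r h^{r-s} \|f^{(r)}\|_{R+ra}.
\end{equation}
Using the second bound only once gives
\begin{equation} \label{small}
\|D^j f\|_R \leq C^j h \|f'\|_{R+ja}, \qquad j \geq 1,
\end{equation}
so $\|q - f\|_R \to 0$. Now $f$ has a positive minimum on $[-R,R]$. Therefore $\|w - 1\|_R \to 0$, and for large $n$ we have $q > 0$, and so $wf = q$, on $[-R,R]$.

To prove (\ref{equal}), let $N$ be the number of observations in $[-R,R]$. By the law of large numbers, $N/n$ tends in probability to $\int_{-R}^{R} f$, which is less than one because $f > 0$. So, with probability tending to one,
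\begin{equation*}
N < n \qquad \text{and} \qquad \sum_{i=1}^{N} \frac{w(X_{(i)})}{n} \leq \|w\|_R \, \frac{N}{n} < 1.
\end{equation*}
On this event, (\ref{measures}) gives every $X_i$ in $[-R,R]$ exactly the weight $w(X_i)/n$, and hence $\hat{f}^{(s)}_n(x) = Z_n$.

To prove (\ref{mse}), take $n$ so large that $wf = q$ on $[-R,R]$. Differentiating (\ref{telescope}) $s$ times, we find
\begin{equation*}
E Z_n = \int K_h^{(s)}(x-y) \, q(y) \, dy = f^{(s)}(x) - D^r f^{(s)}(x),
\end{equation*}
so the bias is $O(h^{r-s})$ by (\ref{bias}). Finally, by independence and $n^{-1} = h^{2r+1}$,
\begin{equation*}
\Var Z_n \leq \frac{1}{n} \int K_h^{(s)}(x-y)^2 \, w(y)^2 f(y) \, dy
\leq \frac{\|w^2 f\|_R}{n h^{2s+1}} \int \big(K^{(s)}\big)^2 = O \left( h^{2(r-s)} \right).
\end{equation*}
This proves (\ref{mse}), and with it the theorem.
\end{proof}

\begin{myrem}
Although the theorem does not need it, under the hypotheses of \cite{source} the conventionally normalised weights $w(X_i)/\sum_k w(X_k)$ also give (\ref{rate}).

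Indeed, suppose that $|f''| \leq c^2 f$ with $c > 0$. Then $v = f' + cf$ satisfies $v' \leq cv$. If $v(y_0) < 0$, then $f'(y) \leq v(y) \leq v(y_0) e^{c(y - y_0)}$ for $y \geq y_0$, and $f$ would become negative. So $f' \geq -cf$, and by reflection $|f'| \leq cf$, whence $|f'(y+t)| \leq c e^{c|t|} f(y)$. The argument for (\ref{small}), centred at $y$, now gives
\begin{equation*}
|D^j f(y)| \leq C^j h \sup_{|t| \leq ja} |f'(y+t)| \leq C^j c e^{cja} h f(y), \qquad j \geq 1.
\end{equation*}
Thus, for large $n$, $w = q/f = 1 + O(h)$ uniformly on $\reals$. Also $E w(X_1) = \int q = 1$, because $\int Dg = 0$ for integrable $g$. Hence $\bar{w} = n^{-1} \sum_k w(X_k) = 1 + O_p(n^{-1/2})$. The estimator is now $Z_n/\bar{w}$, and (\ref{rate}) follows from (\ref{mse}) and $n^{-1/2} \leq h^{r-s}$.
\end{myrem}

\begin{thebibliography}{9}

\bibitem[arXiv:1510.07789(2015)]{source}
Estimation of the $r$-th derivative of a density function by the tilted kernel estimator.
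\newblock Preprint, arXiv:1510.07789, 2015.

\bibitem[Chang and Braun(2026)]{Chang_Braun}
F.~Chang and W.~J. Braun.
\newblock Bias reduction for local polynomial derivative estimation.
\newblock Preprint, arXiv:2608.13672, 2026.

\bibitem[Di~Marzio and Taylor(2008)]{DiMarzio_Taylor}
M.~Di~Marzio and C.~C. Taylor.
\newblock On boosting kernel regression.
\newblock \emph{Journal of Statistical Planning and Inference}, 138(8):2483--2498, 2008.

\bibitem[Doosti and Hall(2016)]{Doosti_Hall}
H.~Doosti and P.~Hall.
\newblock Making a non-parametric density estimator more attractive, and more accurate, by data perturbation.
\newblock \emph{Journal of the Royal Statistical Society, Series B}, 78(2):445--462, 2016.

\bibitem[Hall and Patil(1995)]{Hall_Patil}
P.~Hall and P.~Patil.
\newblock Formulae for mean integrated squared error of nonlinear wavelet-based density estimators.
\newblock \emph{The Annals of Statistics}, 23(3):905--928, 1995.

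\bibitem[Hall and Turlach(1999)]{Hall_Turlach}
P.~Hall and B.~A. Turlach.
\newblock Reducing bias in curve estimation by use of weights.
\newblock \emph{Computational Statistics and Data Analysis}, 30(1):67--86, 1999.

\bibitem[Stuetzle and Mittal(1979)]{Stuetzle_Mittal}
W.~Stuetzle and Y.~Mittal.
\newblock Some comments on the asymptotic behavior of robust smoothers.
\newblock In \emph{Smoothing Techniques for Curve Estimation}, Lecture Notes in Mathematics 757, pages 191--195. Springer, 1979.

\bibitem[Tukey(1977)]{Tukey}
J.~W. Tukey.
\newblock \emph{Exploratory Data Analysis}.
\newblock Addison-Wesley, 1977.

\bibitem[van Cittert(1931)]{vanCittert}
P.~H. van Cittert.
\newblock Zum Einflu{\ss} der Spaltbreite auf die Intensit\"atsverteilung in Spektrallinien. II.
\newblock \emph{Zeitschrift f\"ur Physik}, 69:298--308, 1931.

\end{thebibliography}

\end{document}
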